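# A Short Proof of Closedness for First-Order Dominance Constraints with Mixed-Integer Linear Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gollmer, Neise and Schultz showed that the feasible set of a first-order dominance constraint with mixed-integer linear recourse is a closed multifunction of the probability measure, with respect to weak convergence. We give a short, self-contained proof for a rational recourse matrix, a closed first-stage set and sufficiently expensive recourse. Complete recourse is not needed. The proof consists of one rounding argument and one integral inequality, and it quotes nothing from parametric integer programming or the theory of weak convergence.

## 1 Introduction

Consider the random mixed-integer linear program

$$\min\{c^\top x+q^\top y:\ Tx+Wy=z(\omega),\ x\in X,\ y\in Y\},\qquad Y:=\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}, \tag{1}$$

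in which $x$ is chosen before $z(\omega)\in\mathbb R^s$ is revealed, and $y$ afterwards. Throughout, the matrix $W$ is rational and the set $X\subseteq\mathbb R^m$ is closed. For example, $X$ may be a polyhedron with integrality conditions on some components. The data $c,q,T$ are real. The total cost of a decision $x$ at the outcome $z$ is

$$f(x,z):=c^\top x+\Phi(z-Tx),\qquad \Phi(t):=\inf\{q^\top y:\ Wy=t,\ y\in Y\}, \tag{2}$$

with $\inf\emptyset=+\infty$. Two assumptions are customary:

**(A1)** (complete recourse) $W(Y)=\mathbb R^s$.

**(A2)** (sufficiently expensive recourse) $W^\top u\le q$ for some $u\in\mathbb R^s$.

Let $\mu$ be the distribution of $z$, and let $\nu$ be the distribution of a real random benchmark $d$. With small costs preferred, the decisions whose cost dominates the benchmark to first order form the set

$$C(\mu):=\{x\in X:\ \nu[d\le\eta]\le\mu[f(x,z)\le\eta]\ \ \forall\eta\in\mathbb R\}. \tag{3}$$

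Gollmer, Neise and Schultz [10] introduced the stochastic program

$$\min\{g(x):\ x\in C(\mu)\}. \tag{4}$$

Their main result, [10, Proposition 2.1], states that under (A1) and (A2) the multifunction $C$ is closed with respect to weak convergence. For a different class of random variables, and with a discrepancy distance, closedness had been obtained in [8]. Counterparts for second-order dominance and for bilevel programs are given in [9] and [6].

The argument in [10] takes the lower semicontinuity of $\Phi$ from parametric integer programming [1, 5]. It continues with the Portmanteau Theorem, set-theoretic lower limits and a diagonal step, which needs repair (Remark 2.3). The shortest complete route otherwise known to us uses the measures $\delta_x\otimes\mu$, as is done for mean-risk models in [7]. It combines three theorems: the lower semicontinuity of $\Phi$, the weak convergence of product measures, and the Portmanteau Theorem. The last two can be traded for a Fatou lemma for weakly convergent measures, cf. [13].

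The proof below quotes none of these. Rounding and the pigeonhole principle take the place of the value function theory, with no use of polyhedral theory, proximity estimates or the existence of optimal solutions. A single inequality then handles the perturbations of $x$ and $\mu$ together. Beyond the definition of weak convergence, the only tools are the Bolzano–Weierstrass theorem and dominated convergence.

Both devices have classical origins. Splitting into integer and fractional parts is familiar from proofs of Gordan's lemma and of Meyer's theorem [12]; see also [2, Section 5.4] for closedness arguments with sums of compact sets and monoids. Here we split the recourse vector itself, and reduced costs take care of irrational $q$. Testing against a function of the distance to a closed set is the idea behind the usual proof of the Portmanteau Theorem [3, Theorem 2.1]. Our contribution is the short complete argument obtained from these devices.

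Section 2 contains the proof and its consequences for stability. Section 3 shows that the same rounding also gives the mixed-integer reformulation of (4) found in [10] for finite distributions and bounded $X$, under (A1) and (A2).

## 2 Structure and Stability

Write $\mathcal P(\mathbb R^s)$ for the set of Borel probability measures on $\mathbb R^s$. Weak convergence $\mu_n\xrightarrow{w}\mu$ means that $\int h\,d\mu_n\to\int h\,d\mu$ for every bounded continuous function $h$.

**Proposition 2.1** *Let $W$ be rational and $X$ closed, and assume (A2). If $\mu_n\xrightarrow{w}\mu$ in $\mathcal P(\mathbb R^s)$, $x_n\in C(\mu_n)$ and $x_n\to x$, then $x\in C(\mu)$.*

**Proof:** *Step 1: The set $E:=\{(t,a)\in\mathbb R^s\times\mathbb R:\Phi(t)\le a\}$ is closed.*

Let $(t_n,a_n)\in E$ converge to $(t,a)$. Choose $y_n\in Y$ with $Wy_n=t_n$ and $q^\top y_n\le a_n+1/n$. Split $y_n=v_n+r_n$ componentwise into its integer part $v_n=\lfloor y_n\rfloor\ge0$ and its fractional part $r_n$. With $u$ from (A2), put $p:=q-W^\top u\ge0$.

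- The vectors $Wv_n=t_n-Wr_n$ are bounded, and their entries have a common denominator because $W$ is rational. So $Wv_n$ takes finitely many values.
- The numbers $p^\top v_n\le p^\top y_n\le a_n+1/n-u^\top t_n$ are bounded above. This bounds every component of $v_n$ whose coefficient in $p$ is nonzero. So $p^\top v_n$ takes finitely many values.

Pass to a subsequence along which $Wv_n$ and $q^\top v_n=p^\top v_n+u^\top Wv_n$ are constant and $r_n$ converges to some $r$. Let $v$ be any of the $v_n$ in this subsequence. Then $y:=v+r$ lies in $Y$, because $r\ge0$ and its first $\bar m$ components vanish. Along the subsequence,

$$Wy=\lim Wy_n=t,\qquad q^\top y=\lim q^\top y_n\le a. \tag{5}$$

Thus $(t,a)\in E$. In particular, the events in (3) are closed sets, hence measurable.

*Step 2: Passage to the limit.*

Fix $\eta\in\mathbb R$. The set $E$ contains the origin, so

$$\rho(z):=\operatorname{dist}\big((z-Tx,\ \eta-c^\top x),\,E\big)$$

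is finite and continuous. By Step 1, $\rho(z)=0$ if and only if $f(x,z)\le\eta$.

If $f(x_n,z)\le\eta$, then $(z-Tx_n,\ \eta-c^\top x_n)\in E$, and so $\rho(z)\le\varepsilon_n:=\|(T(x_n-x),\ c^\top(x_n-x))\|$. Hence, for every $\lambda>0$,

$$\nu[d\le\eta]\ \le\ \mu_n[f(x_n,z)\le\eta]\ \le\ e^{\lambda\varepsilon_n}\int e^{-\lambda\rho}\,d\mu_n. \tag{6}$$

As $n\to\infty$, the right-hand side tends to $\int e^{-\lambda\rho}\,d\mu$, since $\varepsilon_n\to0$ and $e^{-\lambda\rho}$ is bounded and continuous. Letting $\lambda\to\infty$, dominated convergence gives

$$\nu[d\le\eta]\ \le\ \mu[\rho=0]\ =\ \mu[f(x,z)\le\eta].$$

Since $\eta$ was arbitrary and $X$ is closed, $x\in C(\mu)$. $\square$

**Remark 2.2** *(About perturbed benchmarks.)* The conclusion persists if each $x_n$ is feasible for $\mu_n$ and its own benchmark distribution $\nu_n$, where $\nu_n\xrightarrow{w}\nu$. Indeed, (6) then holds with $\nu_n[d\le\eta]$ on the left, and this converges to $\nu[d\le\eta]$ whenever $\eta$ is not an atom of $\nu$ [4, Theorem 25.8]. So the inequality in (3) holds for all but countably many $\eta$. Both sides are right-continuous in $\eta$, so it holds for all $\eta$. This agrees with the known closedness of the stochastic order under weak convergence [11].

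The opposite is asserted in [10, Remark 2.4], using $\nu_n=\delta_{1/n}$ and fixed $x,\mu$ with $\mu[f(x,z)\le0]=1/2$. That example tests feasibility only at $\eta=0$. At $\eta=1/n$, feasibility requires $\mu[f(x,z)\le1/n]=1$. This fails for large $n$, because these probabilities tend to $1/2$.

**Remark 2.3** *(About the diagonal step.)* Formula (13) of [10] uses the inequality

$$\liminf_n\,\liminf_k\,\mu_n[f(x_k,z)>\eta]\ \le\ \liminf_n\,\mu_n[f(x_n,z)>\eta],$$

which can fail under the hypotheses made there. Take $Y=\mathbb R_+^2$, $W=q^\top=(1,-1)$, $T=1$, $c=0$ and $X=\mathbb R$. Then (A1) and (A2) hold, and $f(x,z)=z-x$. For $\nu=\delta_0$, $\mu_n=\delta_{1/n}$ and $x_n=1/n$ we have $x_n\in C(\mu_n)$. At $\eta=0$, the left-hand side equals $1$ and the right-hand side equals $0$. In (6), the decision and the measure keep the same index, so no such step arises.

The stability statements [10, Corollary 2.5 and Proposition 2.6] follow by the standard argument, which is also the one used there.

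**Corollary 2.4** *Under the assumptions of Proposition 2.1, every set $C(\mu)$ is closed. If, in addition, $X$ is compact and $g:\mathbb R^m\to\mathbb R$ is lower semicontinuous, then $\varphi(\mu):=\inf\{g(x):x\in C(\mu)\}$ is lower semicontinuous with respect to weak convergence.*

**Proof:** For the first claim, take $\mu_n=\mu$. For the second, let $\mu_n\xrightarrow{w}\mu$ and let $\alpha>\liminf_n\varphi(\mu_n)$ be real. Along a subsequence there are $x_n\in C(\mu_n)$ with $g(x_n)\le\alpha$, and by compactness we may assume $x_n\to x$. Proposition 2.1 gives $x\in C(\mu)$, so $\varphi(\mu)\le g(x)\le\alpha$. $\square$

## 3 Finite Distributions

The decomposition algorithm of [10] rests on the following reformulation, [10, Proposition 3.1]. Its proof there quotes a growth estimate for $\Phi$ from [1, 5]. Rounding replaces this estimate too. The remainder of the argument is that of [10].

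**Proposition 3.1** *Let $W$ be rational and $X$ bounded, and assume (A1) and (A2). Suppose that $z$ takes the values $z_1,\dots,z_L$ with probabilities $\pi_1,\dots,\pi_L$, and that $d$ takes the values $d_1,\dots,d_K$. Then there is a constant $M$ such that a point $x\in X$ belongs to $C(\mu)$ if and only if there are $y_{lk}\in Y$ and $\theta_{lk}\in\{0,1\}$ with*

$$c^\top x+q^\top y_{lk}-d_k\le M\theta_{lk},\qquad Tx+Wy_{lk}=z_l\qquad\forall l,\ \forall k, \tag{7}$$

$$\sum_{l=1}^L\pi_l\theta_{lk}\le\nu[d>d_k]\qquad\forall k. \tag{8}$$

*In particular, (4) is equivalent to a mixed-integer linear program if $g$ is linear and $X$ is given by linear and integrality constraints.*

**Proof:** By (A1) and (A2), $u^\top t\le\Phi(t)<\infty$ for all $t$. Applying (5) to the constant sequence $(t,\Phi(t))$ shows that the infimum in (2) is attained.

Let $t$ range over a bounded set. Write $t=Wy$ with $y\in Y$, and split $y=v+r$ as in Step 1. Since $Y+r\subseteq Y$, we have $\Phi(t)\le\Phi(Wv)+q^\top r$. Here $r$ is bounded and $Wv=t-Wr$ takes finitely many values. So $\Phi$ is bounded above on bounded sets, and we can fix $M$ with $M\ge f(x,z_l)-d_k$ for all $x\in X$ and all $l,k$.

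The left-hand side of the inequality in (3) is a step function of $\eta$ that starts at zero and jumps only at the $d_k$. The right-hand side is nonnegative and nondecreasing. It therefore suffices to test $\eta=d_1,\dots,d_K$. In other words, $x\in X$ belongs to $C(\mu)$ exactly when the indicators $\theta^*_{lk}:=\mathbf 1[f(x,z_l)>d_k]$ satisfy (8).

These indicators, together with optimal recourse vectors $y_{lk}$, always satisfy (7). This proves the "only if" part. Conversely, (7) forces $\theta_{lk}\ge\theta^*_{lk}$, so (8) for $\theta$ implies (8) for $\theta^*$. $\square$
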